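# Robust Equilibrium in Transportation Networks: Short Proofs and Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a corrected form of the theorem of Minh and Phuong on strict equilibria of networks with $\ell$ criteria. Under arbitrary continuous perturbations of the path costs, the radius of robustness is the published value divided by $\sqrt{\ell}$. If $\ell\geqq 2$, the costs that make a given flow a strict equilibrium are dense among those that make it an equilibrium. Examples show that the published statement is false without these corrections.

**Keywords** Multi-criteria transportation network · Vector equilibrium · Strict equilibrium · Radius of robustness

**Mathematics Subject Classification (2010)** 90B10 · 90C29

## 1 Preliminaries

Let $G$ be a finite directed network with a set $W$ of origin-destination (OD) pairs. Each $w\in W$ has a demand $d_w>0$ and a nonempty finite set $P_w$ of paths, and $P=\{p_1,\dots,p_m\}$ is the union of the sets $P_w$. The feasible flows form the polytope
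$$
K=\Big\{y\in\mathbb R^m_+:\ \sum_{p\in P_w}y_p=d_w\ \text{ for all } w\in W\Big\}.
$$
A flow $y$ *uses* the path $p$ if $y_p>0$. A cost function is a family $c=(c_p)_{p\in P}$ of continuous maps $c_p:K\to\mathbb R^\ell$, where $\ell\geqq1$. Cost functions form a space $X$ with norm $\|c\|=\max_{p\in P,\,y\in K}\|c_p(y)\|$, the norm on $\mathbb R^\ell$ being Euclidean. Put $D=-\mathbb R^\ell_+\setminus\{0\}$. A flow $\bar y\in K$ is an *equilibrium* of $(G,c)$ if no used path is dominated, that is, if $c_q(\bar y)-c_p(\bar y)\notin D$ whenever $p,q\in P_w$ and $\bar y_p>0$. We refer to Luc and Phuong [5] for this model.

The amount by which data can change before a Pareto optimal solution loses its optimality has been studied in several settings. Emelichev and Kuz'min [1] gave a formula for it in vector integer linear programming with monotone norms. Computing such a radius one competitor at a time, by means of positive parts, is an idea from that literature, and our radius formula is an analogue of theirs. Robust efficient solutions are treated by Georgiev, Luc and Pardalos [2] for linear problems and by Zamani, Soleimani-damaneh and Kabgani [8] for nonlinear ones. Equilibria of games that survive all small perturbations are characterized in [4]. For one criterion, Mertikopoulos and Moustakas [6] observed that a small change of the delays cannot always make a Wardrop equilibrium strict.

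For multi-criteria networks the question was taken up by Minh and Phuong [7]. They call an equilibrium $\bar y$ of $(G,\bar c)$ strict if it remains an equilibrium for all costs in some ball around $\bar c$, and write $r(\bar y)$ for the supremum of the radii of such balls. Their main result [7, Theorem 2] makes three assertions about a feasible flow $\bar y$.

- **(A)** If $\bar y$ is an equilibrium of $(G,\bar c)$, it is a strict equilibrium for some costs arbitrarily close to $\bar c$.
- **(B)** The costs for which $\bar y$ is a strict equilibrium form an open dense subset of $X$.
- **(C)** If $\bar y$ is a strict equilibrium of $(G,\bar c)$, then $r(\bar y)=\frac{\sqrt\ell}{2}\min\|(\bar c_q(\bar y)-\bar c_p(\bar y))^+\|$. Here $a^+$ is the componentwise positive part of $a$, while $p$ runs over the used paths and $q$ over the other paths of the same OD pair.

In [7] the path $p$ in (C) is also required to have Pareto minimal cost, which is automatic at an equilibrium. None of the three assertions holds in the stated generality, so the theorem cannot be proved as printed.

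**Example 1** Let $G$ consist of two parallel arcs $p_1,p_2$ with demand $1$.

(a) Take $\ell=1$, $\bar c_{p_i}(y)=y_i$ and the equilibrium $\bar y=(1/2,1/2)$. This flow is an equilibrium of $(G,c)$ only when $c_{p_1}(\bar y)=c_{p_2}(\bar y)$, which cannot hold throughout a ball of positive radius. Thus (A) fails.

(b) Take $\ell=2$, $\bar y=(1,0)$ and the constant costs $(2,2)$ on $p_1$ and $(1,1)$ on $p_2$. The used path remains dominated after every perturbation of norm less than $1/2$. Thus (B) fails.

(c) Take $\ell=2$, $\bar y=(1,0)$ and the constant costs $\bar c_{p_1}=(1,1)$, $\bar c_{p_2}=(7,1)$. The equilibrium $\bar y$ is strict, and (C) gives $r(\bar y)=3\sqrt2>4$. But the costs $c_{p_1}=(5,1)$, $c_{p_2}=(3,1)$ lie at distance $4$ from $\bar c$, and for them $p_1$ is dominated. Thus (C) fails.

From now on a flow $\bar y\in K$ is fixed, and we use the following notation.

- $\Gamma$ is the set of ordered pairs $(p,q)$ of distinct paths of the same OD pair with $\bar y_p>0$.
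- $\Delta_{pq}c=c_q(\bar y)-c_p(\bar y)$. This is a continuous linear function of $c$.
- $E$ is the set of $c\in X$ for which $\bar y$ is an equilibrium of $(G,c)$.
- $B(a,\epsilon)$ is a closed ball, $d[a,Q]$ is the distance from $a$ to $Q$, and $e=(1,\dots,1)\in\mathbb R^\ell$.
- $T(Q,a)$ is the contingent cone, formed by the limits of $(a^\nu-a)/t_\nu$ with $a^\nu\in Q$ and $t_\nu>0$, $t_\nu\to0$.
- $T^0(Q,a)$ is the cone of directions $u$ such that $a+tu\in Q$ for all small $t>0$.

The definition of equilibrium then reads
$$
c\in E\iff \Delta_{pq}c\notin D\quad\text{for all }(p,q)\in\Gamma. \tag{1}
$$

Our main result is Theorem 2 in Section 3. It gives the exact radius for every $\ell$, determines precisely when (A) is true, and replaces density in $X$ by density in $E$. The argument in [7], the only earlier one we know, passes through a contingent cone theorem, a merit function and a lemma that rebuilds the set of Pareto minimal costs after a perturbation. Ours uses only (1), the image of a ball under $\Delta_{pq}$, and one fixed perturbation. Section 2, which is independent of Section 3, shortens the proof of the cone theorem [7, Theorem 1] as well. Section 4 concerns the computation of the radius.

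## 2 Robust Equilibrium

Let $\mathcal C=\prod_{p\in P}\mathcal C_p\subseteq X$ be an uncertainty set and let $\bar c\in\mathcal C\cap E$.

**Definition 1** ([7]) The flow $\bar y$ is a *local robust equilibrium* of $(G,\bar c)$ if $\mathcal C\cap B(\bar c,\delta)\subseteq E$ for some $\delta>0$.

Write $\mathcal C_p(\bar y)=\{f(\bar y):f\in\mathcal C_p\}$ and
$$
T_p=T(\mathcal C_p(\bar y),\bar c_p(\bar y)),\qquad T^0_p=\{u(\bar y):u\in T^0(\mathcal C_p,\bar c_p)\}.
$$
Let $\Gamma_0$ be the set of $(p,q)\in\Gamma$ with $\Delta_{pq}\bar c=0$. The next result is [7, Theorem 1]. We have made explicit two conventions that its original proof uses: $\mathcal C$ is a product, and the paths compared are distinct.

**Theorem 1** *If $\bar y$ is a local robust equilibrium of $(G,\bar c)$, then*
$$
(T^0_p-\mathbb R^\ell_+)\cap\big(T^0_q+(\mathbb R^\ell_+\setminus\{0\})\big)=\emptyset\quad\text{for all }(p,q)\in\Gamma_0. \tag{2}
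$$
*Conversely, $\bar y$ is a local robust equilibrium of $(G,\bar c)$ if*
$$
(T_p-\mathbb R^\ell_+)\cap(T_q+\mathbb R^\ell_+)=\{0\}\quad\text{for all }(p,q)\in\Gamma_0. \tag{3}
$$

*Proof* If (2) fails for $(p,q)$, there are $u\in T^0(\mathcal C_p,\bar c_p)$ and $v\in T^0(\mathcal C_q,\bar c_q)$ with $v(\bar y)-u(\bar y)\in D$. Form $c^t$ by adding $tu$ to $\bar c_p$ and $tv$ to $\bar c_q$. For small $t>0$ we have $c^t\in\mathcal C$ and $\Delta_{pq}c^t=t(v(\bar y)-u(\bar y))\in D$. Since $c^t\to\bar c$ as $t\to0$, the equilibrium is not local robust.

Conversely, suppose that it is not local robust. As $\Gamma$ is finite, there are one pair $(p,q)\in\Gamma$ and costs $c^\nu\to\bar c$ in $\mathcal C$ with $\Delta_{pq}c^\nu\in D$. In the limit $\Delta_{pq}\bar c\in D\cup\{0\}$, so $(p,q)\in\Gamma_0$ by (1). Put
$$
a^\nu=c^\nu_p(\bar y)-\bar c_p(\bar y),\qquad b^\nu=c^\nu_q(\bar y)-\bar c_q(\bar y),\qquad t_\nu=\|a^\nu\|+\|b^\nu\|.
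$$
Then $t_\nu\to0$, and $t_\nu>0$ because $b^\nu-a^\nu\in D$. A subsequence of $(a^\nu,b^\nu)/t_\nu$ converges to some $(a,b)\neq(0,0)$ with $a\in T_p$, $b\in T_q$ and $a-b\in\mathbb R^\ell_+$. Both $a$ and $b$ lie in the intersection in (3), so (3) fails. $\square$

The perturbation and the passage to contingent directions are those of [7]. Normalizing the two increments together removes the case distinctions made there.

## 3 Strict Equilibrium

**Definition 2** For $\bar c\in E$, the *radius of robustness* of $\bar y$ is
$$
r(\bar y)=\sup\{\epsilon\geqq0:\ B(\bar c,\epsilon)\subseteq E\}.
$$
The flow $\bar y$ is a *strict equilibrium* of $(G,\bar c)$ if $r(\bar y)>0$.

The set $S$ of costs for which $\bar y$ is a strict equilibrium is therefore the interior of $E$. We call $\bar y$ *unsplit* if it uses only one path of each OD pair. With the convention $\min\emptyset=+\infty$, define
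$$
\mu(c)=\min_{(p,q)\in\Gamma}\|(\Delta_{pq}c)^+\|\qquad(c\in X).
$$

**Theorem 2** *Let $\bar y$ be an equilibrium of $(G,\bar c)$.*

(i) *For every $\ell\geqq1$,*
$$
r(\bar y)=\tfrac12\,\mu(\bar c).
$$
*In particular, $\bar y$ is strict if and only if $\mu(\bar c)>0$.*

(ii) *If $\ell\geqq2$, or if $\bar y$ is unsplit, then for every $\epsilon>0$ there is $\hat c\in S$ with $\|\hat c-\bar c\|\leqq\epsilon$. Hence $S$ is open in $X$ and dense in $E$.*

(iii) *If $\ell=1$ and $\bar y$ is not unsplit, then $S$ is empty.*

*Proof* (i) For $(p,q)\in\Gamma$ and $\epsilon\geqq0$,
$$
\Delta_{pq}\big(B(\bar c,\epsilon)\big)=B(\Delta_{pq}\bar c,\,2\epsilon). \tag{4}
$$
The inclusion $\subseteq$ is the triangle inequality. For $\supseteq$, given $z$ with $\|z\|\leqq2\epsilon$, add the constant $z/2$ to $\bar c_q$ and subtract it from $\bar c_p$. By (1), the ball $B(\bar c,\epsilon)$ lies in $E$ exactly when all the balls (4) miss $D$. Therefore
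$$
r(\bar y)=\tfrac12\min_{(p,q)\in\Gamma}d[\Delta_{pq}\bar c,D].
$$
Finally, $d[a,D]=\|a^+\|$ for every $a\in\mathbb R^\ell$. Indeed, the closure of $D$ is $-\mathbb R^\ell_+$, and each $b$ in this set satisfies $|a_k-b_k|\geqq a_k^+$ for all $k$, with equality when $b=a-a^+$.

(ii) Choose a constant $h\in X$ such that $\Delta_{pq}h$ has a positive component for every $(p,q)\in\Gamma$. If $\ell\geqq2$, take
$$
h_{p_i}=(i,-i,0,\dots,0),\qquad i=1,\dots,m.
$$
If $\bar y$ is unsplit, take $h_p=-\bar y_p\,e$, so that $\Delta_{pq}h=\bar y_p\,e$.

By (1), each $\Delta_{pq}\bar c$ with $(p,q)\in\Gamma$ either has a positive component or is zero. In both cases $\Delta_{pq}\bar c+t\Delta_{pq}h$ has a positive component for all small $t>0$. As $\Gamma$ is finite, $\mu(\bar c+th)>0$ for all small $t>0$. Then $\bar c+th$ belongs to $E$ by (1), and to $S$ by (i). This proves density in $E$, and $S$ is open because it is an interior.

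(iii) Here $\Gamma$ contains some pair $(p,q)$ together with $(q,p)$. For every $c$, one of the real numbers $\Delta_{pq}c$ and $\Delta_{qp}c=-\Delta_{pq}c$ is nonpositive. So $\mu$ vanishes identically, and (i) gives $S=\emptyset$. $\square$

Breaking ties by trading one criterion against another is the idea of [7, Lemma 2]. Applying it to all paths at once makes it unnecessary to group equal costs or to keep track of Pareto minimal sets.

None of the corrections can be avoided. By (iii), assertion (A) holds exactly under the hypothesis of (ii). Suppose next that $\Gamma\neq\emptyset$, that is, some OD pair has two paths. Then (i) shows that (C) is wrong at every strict equilibrium when $\ell\geqq2$. Moreover, (B) is wrong for every $\ell$: if $(p,q)\in\Gamma$ and $\Delta_{pq}c=-e$, a whole neighbourhood of $c$ lies outside $E$.

Density in all of $X$ is recovered when the flow may depend on the cost. This is the form of genericity announced in [7] before Lemma 2. It follows from Theorem 2 and the standard existence argument by scalarization.

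**Corollary 1** *If $\ell\geqq2$, the costs $c$ for which $(G,c)$ has a strict equilibrium form an open dense subset of $X$.*

*Proof* This set is the union over $\bar y\in K$ of the open sets $S$. By Theorem 2(ii), it is dense provided that every $\bar c\in X$ has an equilibrium.

The Hartman–Stampacchia theorem [3] states that if $K\subseteq\mathbb R^m$ is nonempty, compact and convex and $F:K\to\mathbb R^m$ is continuous, then some $\bar y\in K$ satisfies $\langle F(\bar y),y-\bar y\rangle\geqq0$ for all $y\in K$. Apply it to $F_p=\langle e,\bar c_p\rangle$. For $(p,q)\in\Gamma$, let $y$ be obtained from $\bar y$ by moving all the flow on $p$ to $q$. We get $\bar y_p\langle e,\Delta_{pq}\bar c\rangle\geqq0$, so $\Delta_{pq}\bar c\notin D$. Thus $\bar y$ is an equilibrium. $\square$

The corollary fails for $\ell=1$. In Example 1(a), let $\|c-\bar c\|<1/2$. By Theorem 2(iii), a strict equilibrium of $(G,c)$ would be $(1,0)$ or $(0,1)$. At either flow the used path costs more than $1/2$ and the unused one less.

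## 4 Computing the Radius of Robustness

### 4.1 The Formula

By (1) and Theorem 2(i), $S=\{c\in X:\mu(c)>0\}$. One evaluation of $\mu$ thus decides whether a feasible flow is a strict equilibrium and, if so, gives its radius. In Step 9 of the algorithm of [7], the coefficient $\sqrt\ell/2$ should be replaced by $1/2$.

The discrepancy is not a matter of which norm is used. The proof of Theorem 2(i) applies unchanged to each norm $\|\cdot\|_s$ on $\mathbb R^\ell$, $1\leqq s\leqq\infty$, used both in $X$ and in $\mu$, and the coefficient is always $1/2$.

The factor $\sqrt\ell$ belongs to a narrower problem, in which only the shifts $\bar c_p+t_pe$ with $t_p\in\mathbb R$ are allowed. These are the perturbations used for the upper bound in [7]. Such shifts of norm at most $\epsilon$ move $a=\Delta_{pq}\bar c$ over the segment $\{a+te:|t|\leqq2\epsilon/\sqrt\ell\}$. Since $a\notin D$, we have $\max_ka_k=\|a^+\|_\infty$. The segment misses $D$ if $2\epsilon/\sqrt\ell$ is smaller than this number and meets $D$ if it is larger. The radius for these shifts is therefore
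$$
\frac{\sqrt\ell}{2}\min_{(p,q)\in\Gamma}\|(\Delta_{pq}\bar c)^+\|_\infty .
$$

### 4.2 A Numerical Example

**Example 2** The network of [7, Example 4] has one OD pair, five paths and two criteria. The first flow listed there is $\bar y=(0,100,100,300,0)$, with reported radius $141.4$. The costs at this flow are as follows.

| Path $p$ | $\bar c_p(\bar y)$ | $\min_{q\neq p}\Vert(\Delta_{pq}\bar c)^+\Vert$ |
|---|---|---|
| $p_1$ | $(10\,000,\ 10\,000)$ | not used |
| $p_2$ | $(20\,000,\ 4\,400)$ | $5\,600$ |
| $p_3$ | $(1\,000\,100,\ 1\,100)$ | $3\,300$ |
| $p_4$ | $(27\,000\,100,\ 900)$ | $200$ |
| $p_5$ | $(240\,000,\ 10\,000\,000)$ | not used |

Hence $\mu(\bar c)=200$ and $r(\bar y)=100$. As a check, lower the second criterion of $p_3$ by $101$ and raise that of $p_4$ by $101$. This perturbation has norm $101<141.4$, and it makes $p_3$ dominate the used path $p_4$.
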